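# The Statistical Cost of a Smooth Wasserstein Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein adversarial training maximizes an $L$-smooth loss over inputs in $\mathbb R^m$, subject to a transport penalty $\gamma$. Its generalization guarantees rely on sup-norm or parameter covers, whereas empirical risk minimization needs only $L^2$ entropy. We determine what can be guaranteed from $L^2$ entropy alone. Our main result is that the iteration count of accelerated gradient descent is also a statistical cost. For loss classes of VC type $d$ in high dimension, the loss on adversarial examples and the achieved robustness have minimax error of order $\sqrt{d\sqrt\kappa\log m/n}$ when $L<\gamma\le 2L$, where $\kappa$ is the condition number of the adversary's problem. The robustness certificate has no dependence on $\kappa$, even at $\gamma=L$, but it pays a factor $(1-\gamma/L)\sqrt m$ below that threshold. For margin-based complexity bounds and $\gamma\ge2L$, it pays a factor $1+\sqrt m\,L/\gamma$, and this is sharp up to $\log n$.

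## 1 Introduction

Let $\ell(\theta;z)$ be a loss with parameter $\theta\in\Theta$ and data $z\in\mathbb R^m$, and let $\widehat P_n$ be the empirical distribution of $n$ independent draws from $P_0$. Sinha, Namkoong, Volpi and Duchi [1] train against an adversary who pays $\gamma c(z,z_0)$ to move $z_0$ to $z$. We take $c(z,z_0)=\frac12\|z-z_0\|^2$ with the Euclidean norm. The adversary's value and best response are

$$\phi_\gamma(\theta;z_0)=\max_z\{\ell(\theta;z)-\gamma c(z,z_0)\},\qquad T_\gamma(\theta;z_0)=\operatorname*{argmax}_z\{\ell(\theta;z)-\gamma c(z,z_0)\}.\tag{1}$$

If $\nabla_z\ell$ is $L$-Lipschitz and $\gamma>L$, problem (1) is strongly concave, with condition number at most

$$\kappa=\frac{\gamma+L}{\gamma-L}.$$

The method comes with two statistical guarantees. The first [1, Theorem 3] is a certificate. With high probability, for all $\theta$ and $\rho\ge0$,

$$\sup_{P:\,W_c(P,P_0)\le\rho}\mathbb E_P[\ell(\theta;Z)]\le\gamma\rho+\mathbb E_{\widehat P_n}[\phi_\gamma(\theta;Z)]+\epsilon_n,\tag{2}$$

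where $W_c$ is the optimal transport cost and $\epsilon_n$ depends on sup-norm covers of the loss class. The second [1, Theorem 4] says that the achieved robustness $\widehat\rho_n(\theta)=\mathbb E_{\widehat P_n}[c(T_\gamma(\theta;Z),Z)]$ is uniformly close to its population value. It uses covers of $\Theta$, and for finite-dimensional $\Theta$ the conditioning enters only through a logarithm.

These covers can be far larger than the $L^2$ covers that control ordinary learning. The authors of [1] point out their size and propose margin-based bounds [2] as a replacement. We show how far this program can go, by proving upper bounds together with lower bounds that apply to every learning procedure.

- For VC-type classes, the certificate holds at the non-robust rate, up to a necessary factor $1+(L/\gamma)\sqrt{\log m}$, for all $\gamma\ge L$. The threshold $L$ is sharp (Theorem 1).
- Margin-based bounds transfer to the certificate with a factor $1+\sqrt m\,L/\gamma$, which cannot be removed (Theorem 2).
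- Adversarial examples generalize more slowly than the certificate does. Their sample complexity is larger by a factor of exact order $\sqrt\kappa$ (Theorem 3).

The last result is the main one. We construct losses that are easy to learn, but whose maximizers carry about $\log m$ new bits for each of the $\sqrt\kappa$ steps that an accelerated method needs to reach them.

**Wasserstein robust learning.** The bounds of Lee and Raginsky [3], Azizian et al. [4], Le and Malick [5], and Birrell and Shen [6] also use sup-norm covers. These pass directly to $\phi_\gamma$, because maximization is a contraction in that norm. Gao's small-radius bounds [7] use Rademacher complexities, but for quadratic cost they involve a class of gradient norms as well as the losses. We know of no earlier sharp rates for problem (1) in terms of the $L^2$ entropy of the losses alone, and of no statistical lower bound for it that grows with $\kappa$.

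**Adversarially robust learning.** Without smoothness, finite VC dimension does not suffice for proper robust learning [8], although improper learners attain the usual rates for the zero-one loss [9]. Positive results also exist for finite perturbation sets [10] and for particular network classes [11]. Yin et al. [12] find dimension factors for $\ell_\infty$ attacks; ours arise with Euclidean norms throughout. The closest idea to ours is due to Ashtiani, Pathak and Urner [13], who show that a query-efficient perfect adversary implies sample-efficient learning for properly compressible binary classes. We count rounds of queries, and we prove a matching lower bound.

Several of our tools are borrowed. We recover gradients by spherical averaging as in [14], and we cover successive iterates as [2] covers successive layers. The main construction starts from Nemirovski's maximum of staggered linear functions [15], smoothed in the spirit of Guzmán and Nemirovski [16]. The new step is to arrange exponentially many such functions on a tree so that their uniform entropy is that of a class of constant dimension. Example 3 uses hinges in nearly orthogonal directions, as in Feldman [17].

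## 2 Approach

Suppose an optimization method solves (1) for a whole sample in $k$ rounds. If its query points in each round are known, an $L^2$ cover of the losses determines the gradients there approximately. The output can then be described by naming $k$ cover elements. We set up notation and then make this precise.

**Assumption 1.** Each $\ell(\theta;\cdot)$ maps $\mathbb R^m$ to $[0,1]$ and has an $L$-Lipschitz gradient.

This assumption is in force throughout. We write $\mathcal F=\{\ell(\theta;\cdot):\theta\in\Theta\}$ and take $\Theta$ countable to avoid measurability issues. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants.

**Entropy.** For a function class $\mathcal G$, let $H(\mathcal G,\epsilon)$ be the logarithm of the largest size of a subset whose pairwise $L^2(Q)$ distances exceed $\epsilon$, maximized over probability measures $Q$. By the law of large numbers, finitely supported $Q$ suffice. A maximal such subset is an $\epsilon$-cover, and every $\epsilon/2$-cover is at least as large. We say that $\mathcal G$ has

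$$\textit{VC type } d\ \text{ if }\ H(\mathcal G,\epsilon)\le d\log(e/\epsilon),\qquad\textit{margin type } d\ \text{ if }\ H(\mathcal G,\epsilon)\le d/\epsilon^2,$$

for all $0<\epsilon\le1$. A $[0,1]$-valued class of pseudo-dimension $p$ has VC type $Cp$ [18, Ch. 2.6]. The network bounds of [2] have the second form on bounded inputs. We assume that $d$ and $m$ exceed a universal constant.

**Rates.** Besides $\phi_\gamma$, we study for $\gamma>L$ the transport cost and the loss on adversarial examples,

$$\tau_\gamma(\theta;z)=\gamma c(T_\gamma(\theta;z),z),\qquad \ell_\gamma(\theta;z)=\ell(\theta;T_\gamma(\theta;z))=\phi_\gamma(\theta;z)+\tau_\gamma(\theta;z).$$

The empirical mean of $\tau_\gamma$ is $\gamma\widehat\rho_n(\theta)$. For $\psi\in\{\phi_\gamma,\tau_\gamma,\ell_\gamma\}$, write $P\psi_\theta=\mathbb E_P[\psi(\theta;Z)]$. The uniform deviation and the minimax excess risk are

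$$\mathfrak D_n(\psi)=\sup_{P_0}\mathbb E\sup_\theta|\widehat P_n\psi_\theta-P_0\psi_\theta|,\qquad \mathfrak M_n(\psi)=\inf_{\widehat\theta}\sup_{P_0}\mathbb E\Big[P_0\psi_{\widehat\theta}-\inf_\theta P_0\psi_\theta\Big],$$

where $\widehat\theta$ ranges over all $\Theta$-valued estimators. Approximate empirical minimization gives

$$\mathfrak M_n(\psi)\le\sup_{P_0}\mathbb E\sup_\theta(P_0\psi_\theta-\widehat P_n\psi_\theta)\le\mathfrak D_n(\psi).\tag{3}$$

We say that $\psi$ *has rate* $\mathsf R$ over a family of loss classes if every class in the family has $\mathfrak D_n(\psi)\lesssim\mathsf R$ and some class has $\mathfrak M_n(\psi)\gtrsim\mathsf R$. We abbreviate

$$r_n(s)=\min\{1,\sqrt{s/n}\}.$$

### 2.1 Covering the adversary's iterates

Rescaling $z$ by $\sqrt L$ replaces $(L,\gamma)$ by $(1,\gamma/L)$ and preserves the entropy and all three statistics. All lemmas, examples and proofs therefore take $L=1$. For $f\in\mathcal F$ we write $\phi_f$ and $T_f$ for the quantities in (1), choosing any maximizer if there are several.

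Smoothness gives $1\ge f(z+\nabla f(z))-f(z-\nabla f(z))\ge\|\nabla f(z)\|^2$. Since $T_f(z)=z+\nabla f(T_f(z))/\gamma$, we obtain

$$\|\nabla f\|\le1,\qquad\|T_f(z)-z\|\le\frac1\gamma,\qquad0\le\phi_f-f\le\frac1{2\gamma}.\tag{4}$$

Fix a finitely supported $Q$ and let $Z\sim Q$. A *map* is a function $X$ from the support of $Q$ to $\mathbb R^m$. We identify it with $X(Z)$ and put $\|X\|_Q^2=\mathbb E\|X(Z)\|^2$.

**Lemma 1.** *For each map $Y$ and $\eta\in(0,1]$, there is a subset of $\mathcal F$ of log-size at most $H(\mathcal F,\eta^2/(8\sqrt m))$ in which every $f\in\mathcal F$ has a representative $\bar f$ with $\|\nabla f(Y)-\nabla\bar f(Y)\|_Q\le\eta$.*

For $\gamma\ge1$, the map $T_f$ minimizes

$$\Phi_f(X)=\mathbb E[\gamma c(X,Z)-f(X)].$$

In the norm $\|\cdot\|_Q$, this functional is $(\gamma-1)$-strongly convex, and its gradient $\gamma(X-Z)-\nabla f(X)$ is $(\gamma+1)$-Lipschitz. Running an accelerated method with representatives in place of $f$ gives the next lemma.

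**Lemma 2.** *Let $\mathcal F$ have VC type $d$, and let $\gamma\ge1$, $k\in\mathbb N$ and $0<R\le1/\gamma$. For each map $X_0$ there is a set of maps of log-size at most $Cdk\log(mk/(\gamma R))$ with the following property. Whenever $\|X_0-T_f\|_Q\le R$, some $X$ in the set satisfies*

$$\Phi_f(X)-\Phi_f(T_f)\le8(\gamma+1)R^2/k^2.$$

Both lemmas are proved in Section A.2.

## 3 Limits of certification and generalization

### 3.1 The certificate

By duality [1, Proposition 1], $\sup_P\{\mathbb E_P[\ell(\theta;Z)]-\gamma W_c(P,P_0)\}=\mathbb E_{P_0}[\phi_\gamma(\theta;Z)]$. The smallest $\epsilon_n$ for which (2) holds is therefore the supremum over $\theta$ in the middle of (3), with $\psi=\phi_\gamma$. A rate for $\phi_\gamma$ thus identifies the optimal expected error of the certificate.

**Theorem 1.** *Consider classes of VC type $d$.*

*(i) If $\gamma\ge L$, then $\phi_\gamma$ has rate $r_n(d)+\frac L\gamma r_n(d\log m)$.*

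*(ii) If $0<\gamma<L$, then some class has $\mathfrak M_n(\phi_\gamma)\gtrsim(1-\frac\gamma L)\,r_n(dm)$. If also $n\le dm$, then $\phi_\gamma$ has rate $r_n(d\log m)+1-\frac\gamma L$.*

Section A.3 proves the upper bounds, and Section A.8 proves all of our lower bounds. Part (i) needs no strong concavity. Part (ii) shows that for a fixed ratio $\gamma/L<1$, the error stays bounded away from zero until $n$ exceeds $dm$. The condition $\gamma\ge L$ enters [1] for computational reasons, but it is also the statistical threshold.

**Theorem 2.** *Let $\gamma\ge2L$ and $\mathsf R=r_n(d)+\frac L\gamma r_n(dm)$. Every class of margin type $d$ has $\mathfrak D_n(\phi_\gamma)\lesssim\mathsf R\log(en)$, and some such class has $\mathfrak M_n(\phi_\gamma)\gtrsim\mathsf R$.*

The upper bound is proved in Section A.4. For a given $P_0$, it uses the entropy hypothesis only within distance $L^{-1/2}$ of the support of $P_0$, so covering bounds for bounded inputs suffice. Up to logarithms, a general transfer of margin bounds at no cost is possible exactly when $\gamma\gtrsim\sqrt m\,L$.

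### 3.2 Adversarial examples

**Theorem 3.** *Let $\gamma>L$ and $m\ge\kappa^5$. Over classes of VC type $d$,*

$$\tau_\gamma\ \text{ has rate }\ \frac L\gamma\,r_n\big(d\sqrt\kappa\log m\big),\qquad\ell_\gamma\ \text{ has rate }\ r_n(d)+\frac L\gamma\,r_n\big(d\sqrt\kappa\log m\big).$$

*Without the condition $m\ge\kappa^5$, the upper bounds hold with $\log(m\kappa)$ in place of $\log m$, and the lower bounds hold with $\min\{\kappa,m^{1/5}\}$ in place of $\kappa$.*

The upper bound is proved in Section A.5. Three consequences are worth noting.

First, the logarithmic dependence on conditioning in [1, Theorem 4] cannot survive the passage from parameter covers to loss entropy. It becomes a factor $\kappa^{1/4}$ in the error.

Second, no other estimator of the population robustness improves on $\widehat\rho_n$ in the worst case. Minimizing an estimate with uniform error $\epsilon$ gives excess risk at most $2\epsilon$, so the lower bound applies to estimation too.

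Third, for $L<\gamma\le2L$, minimizing the loss on adversarial examples requires order $\sqrt\kappa$ times as many samples as minimizing the surrogate $\phi_\gamma$.

## 4 Hard loss classes

All of our examples use one reduction. Let $B=\{x:\|x\|\le3\}$. A *potential* is a convex function $q:\mathbb R^m\to[0,\infty)$ with 1-Lipschitz gradient such that $q(x)\ge e^2/4$ when $\|x\|\ge3$. We turn it into a bounded loss $\chi\circ q$, where

$$\chi(0)=0,\qquad\chi'(s)=\min\big\{1,\big[1-\tfrac12\log(4s)\big]_+\big\}.$$

The function $\chi$ is 1-Lipschitz and equals $\chi_\infty=(e^2-1)/8<1$ on $[e^2/4,\infty)$. Also $\chi(s)\le s$, with equality for $s\le1/4$. Hence a maximizer of $q-\gamma c(\cdot,0)$ at which $q\le1/4$ also maximizes $\chi\circ q-\gamma c(\cdot,0)$.

An *$N$-bit block* consists of potentials $q^a_{\theta,i}$, for $a\in\{0,1\}$, $\theta\in\{0,1\}^N$ and $i\in[N]$. We require that potentials with the same $a$ differ only by an orthogonal change of variables. The *type* of the block is the type of the $2^N$ functions

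$$(i,j,x)\mapsto q^{\theta_i\oplus j}_{\theta,i}(x)\qquad\text{on }[N]\times\{0,1\}\times B,$$

where $\oplus$ is addition modulo 2. Its *gap* for $\psi$ is the absolute difference between the values of $\psi$ at the origin for the losses $\chi\circ q^1_{\theta,i}$ and $\chi\circ q^0_{\theta,i}$. The gap does not depend on $\theta$ or $i$.

**Lemma 3.** *Let $\gamma\ge1/2$. If an $N$-bit block has VC type $C$ and gap $\Delta$ for $\psi$, then some loss class of VC type $d$ has $\mathfrak M_n(\psi)\gtrsim\Delta\,r_n(dN)$. The same holds for margin type.*

The proof is in Section A.6.

We also need nearly orthogonal vectors. For an integer $b\ge1$, random signs and Hoeffding's inequality give any number up to $\exp(p/(4b^2))$ of unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/b$ in absolute value. Any set $I$ of at most $b$ such vectors has a Gram matrix of norm at most 2, so

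$$\sum_{u\in I}\langle u,x\rangle^2\le18\qquad(x\in B).\tag{5}$$

In particular, if $b>18/t^2$, then each $x\in B$ has $|\langle u,x\rangle|>t$ for at most $18/t^2$ vectors of the whole family.

**Example 1 (Offsets).** Let $N=1$ and $q^a(x)=\frac14\|x\|^2+\frac a4$. For $\gamma\ge1/2$ the origin is a maximizer. The gap is $1/4$ for $\phi_\gamma$, and also for $\ell_\gamma$ when $\gamma>1$. The block has only two functions, so it has both types. ◇

**Example 2 (Tilts).** For unit vectors $u_{\theta,i}$, let

$$q^a_{\theta,i}(x)=\tfrac14\|x\|^2+\tfrac a8\langle u_{\theta,i},x\rangle+\tfrac1{64}.$$

These are potentials, since $q^1=\frac14\|x+u/4\|^2$ and $2.75>e$. Let $\gamma\ge1/2$. For $a=0$ the origin is a maximizer, with value $1/64$. For $a=1$ the point $u/(8\gamma)$ has $q^1\le1/16$ and value at least $1/64+1/(128\gamma)$. If $\gamma>1$, the maximizer for $a=1$ is $u/(8\gamma-4)$, which gives $\tau_\gamma\ge1/(128\gamma)$. Each gap is therefore at least $1/(128\gamma)$.

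Take $N=\lfloor\log_2m\rfloor$ and $u_{\theta,i}=e_\theta$, where the $e_\theta$ are orthonormal. For any distribution on $B$ we have $\sum_\theta\mathbb E\langle e_\theta,x\rangle^2\le9$. All but at most $9/\epsilon^2$ of the block's functions thus lie within $\epsilon$ of $q^0$, so the block has VC type $C$. ◇

Margin type allows many more bits, as we show in Section A.7.

**Lemma 4.** *With $N=m$, some choice of the vectors in Example 2 gives a block of margin type $C$.*

**Example 3 (Hinges).** Let $1/2\le\gamma<1$, $b=289$ and $N=\lfloor m/(4b^2)\rfloor$. Choose nearly orthogonal vectors $u_\theta$ as above, and set

$$q^a_{\theta,i}(x)=\frac\gamma2\|x\|^2+a\,\frac{1-\gamma}2\Big[\langle u_\theta,x\rangle-\frac14\Big]_+^2.$$

The surrogate at the origin is zero for $a=0$. For $a=1$ it is at least $(1-\gamma)/32$, as the point $u_\theta/2$ shows. At each $x\in B$, the last term is at most 2, and by (5) it is nonzero for at most 288 values of $\theta$. All but at most $1152/\epsilon^2$ functions thus lie within $\epsilon$ of $q^0$, so the block has VC type $C$. ◇

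### 4.1 A tree of inner problems

Our main example has order $\sqrt\kappa\log m$ bits, a constant gap, and VC type $C$. Let $\gamma>1$, and suppose that

$$k=\Big\lfloor\tfrac1{200}\min\{\sqrt\kappa,\,m^{1/10}\}\Big\rfloor\ge1.$$

Set $\mu=1/(64k^2)$ and $\delta=k^{-3/2}/80$. Let $b$ be the power of two in $(\frac12m^{1/3},m^{1/3}]$. These choices give

$$\gamma-1=\frac2{\kappa-1}\le\mu,\qquad K:=\frac{288}{\delta^2}<b,\qquad b^k\le\exp\Big(\frac{\lfloor m/k\rfloor}{4b^2}\Big).$$

Identify $\{0,1\}^N$, where $N=k\log_2b$, with the leaves of the $b$-ary tree of depth $k$. Write $\theta|t$ for the ancestor of $\theta$ at depth $t$. Choose $k$ orthogonal subspaces of dimension $\lfloor m/k\rfloor$. Give each node $v$ at depth $t\ge1$ a unit vector $u_v$ in the $t$-th subspace, so that all pairwise inner products are at most $1/b$ in absolute value. The vectors along any path are exactly orthonormal.

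For a vector $p$ of any length, define the smoothed maximum

$$S(p)=\max\Big\{\langle w,p\rangle-\frac\delta4\|w\|^2:\ w\ge0,\ \sum_tw_t=1\Big\}.$$

This function is convex, is 1-Lipschitz in the sup-norm, and lies between $\max_tp_t-\delta/4$ and $\max_tp_t$. Its gradient is the maximizing $w$, which is $(2/\delta)$-Lipschitz in $p$. If $w_s>0$, optimality gives $p_s-\frac\delta2w_s\ge p_t-\frac\delta2w_t$, so $p_s>p_t-\delta/2$. It follows that

$$\text{deleting coordinates }s\text{ with }p_s\le p_t-\delta/2\text{ does not change }S(p).\tag{6}$$

For a leaf $\theta$, put $p_t(x)=\langle u_{\theta|t},x\rangle-t\delta$ and define

$$h^1_\theta=\frac\delta4S(p_1,\dots,p_k),\qquad h^0_\theta=\frac\delta4S\big(p_1,\dots,p_k,-(k+1)\delta\big),\qquad q^a_{\theta,i}(x)=\frac{\gamma-\mu}2\|x\|^2-h^a_\theta(x).$$

The two versions differ by a constant last coordinate, which matters only at points correlated with the final vector of the path. The adversary reaches such a point for every $\theta$. Any fixed point, however, is correlated with very few leaves.

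**Proposition 1.** *These functions form a block whose gaps for $\tau_\gamma$ and $\ell_\gamma$ are at least $3/200$.*

**Proof.** Each $h^a_\theta$ is convex with $\frac12$-Lipschitz gradient, and $\gamma-\mu\in[\frac12,1]$. So $q^a_{\theta,i}$ is convex with 1-Lipschitz gradient. The bounds on $S$ give

$$-\tfrac\delta4\big(\|x\|+\tfrac54\delta\big)\le h^a_\theta(x)\le\tfrac\delta4(\|x\|-\delta).\tag{7}$$

Thus $q^a_{\theta,i}(x)\ge\frac14(\|x\|^2-\delta\|x\|+\delta^2)$, which is nonnegative and exceeds $2$ when $\|x\|\ge3$. The functions are therefore potentials. They form a block because every path is orthonormal.

The maximizer $x^a$ of $q^a_{\theta,i}-\gamma c(\cdot,0)$ minimizes

$$\frac4\delta h^a_\theta(x)+\frac\nu2\|x\|^2,\qquad\nu=\frac{4\mu}\delta=\frac5{\sqrt k}.$$

At $x=0$ this objective is at most $-\delta$.

For $a=0$, its first term is at least $-(k+1)\delta-\delta/4$. Hence $\frac\nu2\|x^0\|^2\le2k\delta$, that is, $\|x^0\|\le1/10$.

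For $a=1$, stationarity gives $\nu x^1=-\sum_{t\le k}w_tu_{\theta|t}$ for a probability vector $w$. Hence $\|x^1\|\ge1/(\nu\sqrt k)=1/5$. Using uniform weights in $S$ bounds the first term below by $-\|x\|/\sqrt k-(k+1)\delta$. This gives $\|x^1\|^2\le\frac25\|x^1\|+\frac1{200}$, so $\|x^1\|\le1/2$.

In both cases $q^a_{\theta,i}(x^a)\le\frac18+\delta\le\frac14$, so $x^a$ remains the maximizer after composing with $\chi$. The transport cost for $a=1$ exceeds that for $a=0$ by at least $\frac12(\frac1{25}-\frac1{100})=\frac3{200}$. Since $h^1_\theta\le h^0_\theta$, the surrogate is no smaller for $a=1$, and the same gap holds for $\ell_\gamma$. ∎

**Proposition 2.** *The block has VC type $C$, uniformly in $k$ and $m$.*

**Proof.** The quadratic term is common to all potentials, so it suffices to cover the functions $(i,j,x)\mapsto h_\theta^{\theta_i\oplus j}(x)$. By (7), they are bounded by $\delta$ on $B$. The zero function covers them at every scale $\epsilon\ge\delta$. Fix $\epsilon<\delta$ and a distribution $Q$ on $(i,j,x)$.

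Say that $x$ *excites* a node $v$ if $|\langle u_v,x\rangle|>\delta/4$. By (5), each $x\in B$ excites at most $K$ nodes. Call $v$ *heavy* if it is the root or if

$$Q(x\text{ excites }v\text{ or a descendant of }v)>\epsilon^2.$$

Subtrees at the same depth are disjoint, so each depth $t\ge1$ has at most $K/\epsilon^2$ heavy nodes. There are at most $1+kK/\epsilon^2$ heavy nodes in all.

Put the function of each heavy leaf into the cover. For any other leaf $\theta$, let $v=\theta|t$ be the first node on its path that is not heavy. Define $h_v=\frac\delta4S(p_1,\dots,p_t)$, which depends only on $v$ and also satisfies (7).

Outside an event of probability at most $\epsilon^2$, none of $\theta|t,\dots,\theta|k$ is excited. Then $p_t\ge-t\delta-\delta/4$. Every later coordinate, including the constant one, is at most $-(t+1)\delta+\delta/4\le p_t-\delta/2$. By (6),

$$h^0_\theta(x)=h^1_\theta(x)=h_v(x).$$

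The function indexed by $\theta$ is therefore within $2\delta\epsilon\le\epsilon$ of $h_v$ in $L^2(Q)$.

It remains to cover the functions $h_v$ for the $b$ children of each heavy node. By (5), at most $18/\epsilon^2$ of these children have $\mathbb E_Q\langle u_v,x\rangle^2>\epsilon^2$. Put their functions into the cover. For each remaining child, $h_v$ is within $\epsilon$ of the function obtained by replacing $u_v$ with $0$. That function depends only on the parent, and we add it too.

We have built a $2\epsilon$-cover of size at most $(1+kK/\epsilon^2)(2+18/\epsilon^2)$. Since $k\le1/\delta<1/\epsilon$ and $K<288/\epsilon^2$, this is at most $C\epsilon^{-7}$. ∎

## 5 Discussion and open problems

The guarantees of [1] extend to the complexity measures used for ordinary learning, but each extension has a cost. For VC-type classes, the value of the inner problem is nearly as easy to learn as the loss whenever $\gamma\ge L$. Statistics of its solution pay for every step of an optimal first-order method.

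Our lower bounds concern worst-case classes and estimators with values in $\Theta$. Particular architectures may behave better. We have not optimized the constants, which are large, or the condition $m\ge\kappa^5$. Because Lemma 1 handles many query points in one round, we expect the answer for smaller $m$ to be related to the parallel complexity of convex optimization. We also leave open the logarithm in Theorem 2, its extension to $\gamma<2L$, and the exact rate below the threshold when $n>dm$.

## A Proofs

### A.1 Known results

**Entropy integral.** Symmetrization and chaining [18] show that a class $\mathcal G$ with values in $[0,M]$ satisfies

$$\mathbb E\sup_{g\in\mathcal G}|\widehat P_ng-P_0g|\lesssim\inf_{0\le\alpha\le M}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^M\sqrt{1+H(\mathcal G,\epsilon)}\,d\epsilon\Big\}.\tag{8}$$

**Inexact acceleration** [19, Proposition 2]. Let $\Phi$ be convex on a Euclidean space, with $\beta$-Lipschitz gradient and a minimizer $x^\star$. Starting from $y_0=x_0$, set

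$$x_t=y_{t-1}-\frac{\nabla\Phi(y_{t-1})+e_t}\beta,\qquad y_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1}).$$

Then, for arbitrary errors $e_t$,

$$\Phi(x_k)-\Phi(x^\star)\le\frac{2\beta}{(k+1)^2}\Big(\|x_0-x^\star\|+\frac2\beta\sum_{t=1}^kt\|e_t\|\Big)^2.\tag{9}$$

**Shattering.** Points $z_1,\dots,z_s$ are *$t$-shattered* by $\mathcal G$ if there are levels $y_l$ such that, for every $\xi\in\{\pm1\}^s$, some $g\in\mathcal G$ has $\xi_l(g(z_l)-y_l)\ge t/2$ for all $l$. Let $\operatorname{fat}(\mathcal G,t)$ be the largest such $s$. By [20, Theorem 1.3], if $\operatorname{fat}(\mathcal G,2t)\le\frac12\operatorname{fat}(\mathcal G,t)$ for all $t>0$, then $H(\mathcal G,\epsilon)\lesssim\operatorname{fat}(\mathcal G,\epsilon/C)$. We use the consequence

$$\operatorname{fat}(\mathcal G,t)\le V/t^2\ \text{ for all }t>0\quad\Longrightarrow\quad H(\mathcal G,\epsilon)\lesssim V/\epsilon^2.\tag{10}$$

To derive it, adjoin new points $1,2,\dots$ to the domain, and extend each function in all possible ways with value $0$ or $\sqrt{V/i}$ at point $i$. The enlarged class has shattering dimension between $\lfloor V/t^2\rfloor$ and $2\lfloor V/t^2\rfloor$, so it satisfies the hypothesis of the theorem.

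### A.2 Proofs of Lemmas 1 and 2

Let $U$ be uniform on the unit sphere and independent of $Z$, and put $r=\eta/4$. Take a maximal packing of $\mathcal F$ at scale $\eta^2/(8\sqrt m)$ under the law of $Y+rU$. Let $\bar f$ be a nearest element to $f$, and put $g=f-\bar f$.

By the divergence theorem, the average of $\nabla g$ over the ball of radius $r$ about $y$ equals $\frac mr\mathbb E[g(y+rU)U]$. This average is within $2r$ of $\nabla g(y)$. For every unit vector $w$ we have $\mathbb E\langle w,U\rangle^2=1/m$, so Cauchy–Schwarz gives

$$\|\nabla g(y)\|\le2r+\frac{\sqrt m}r\big(\mathbb E\,g(y+rU)^2\big)^{1/2}.$$

Substituting $y=Y$ and taking $L^2(Q)$ norms gives $\|\nabla g(Y)\|_Q\le\eta/2+\eta/2$. This proves Lemma 1.

For Lemma 2, run the accelerated method on $\Phi_f$ from $X_0$, with $\beta=\gamma+1$. At each query map, replace $\nabla f$ by the gradient of its representative from Lemma 1, with $\eta=\gamma R/(2k^2)$. The error term in (9) is at most $k(k+1)\eta/\beta\le R$, which gives the stated accuracy.

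Each query map is determined by $X_0$ and the earlier representatives. The logarithm of the number of possible outputs is therefore at most

$$k\,H\big(\mathcal F,\eta^2/(8\sqrt m)\big)\lesssim dk\log\big(mk/(\gamma R)\big).\qquad∎$$

### A.3 Proof of the upper bounds in Theorem 1

Let $\gamma\ge1$ and $\epsilon\le1/\gamma$. Apply Lemma 2 with $X_0=Z$, $R=1/\gamma$ and $k=\lceil1/(\gamma\epsilon)\rceil$. By (4), its hypothesis holds for every $f$. If $X$ is the map assigned to $f$, put

$$\widetilde\phi_f=\max\{f(Z),\,f(X)-\gamma c(X,Z)\}.$$

Then $0\le\phi_f-\widetilde\phi_f\le1/(2\gamma)$, and this difference has mean at most $16/(\gamma k^2)$. Its $L^2(Q)$ norm is thus at most $\sqrt8/(\gamma k)\le3\epsilon$.

For each possible $X$, cover the functions $f(Z)$ and $f(X)$ at radius $\epsilon$. This gives a $5\epsilon$-cover of $\{\phi_f\}$ of log-size at most

$$2d\log\frac e\epsilon+\frac{Cd}{\gamma\epsilon}\log\frac m{\gamma\epsilon}.$$

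For $\epsilon>1/\gamma$, an $\epsilon$-cover of $\mathcal F$ suffices by (4). Since $\int_0^1\sqrt{s^{-1}\log(m/s)}\,ds\lesssim\sqrt{\log m}$, inequality (8) yields

$$\mathfrak D_n(\phi_\gamma)\lesssim\sqrt{\frac dn}+\frac1\gamma\sqrt{\frac{d\log m}n}.$$

By (4) and (8), we also have $\mathfrak D_n(\phi_\gamma)\lesssim r_n(d)+1/\gamma$. Together these prove (i).

For $1/2\le\gamma<1$, evaluating the objective for penalty 1 at $T_\gamma$ gives $0\le\phi_\gamma-\phi_1\le(1-\gamma)/(2\gamma^2)\le2(1-\gamma)$. The upper bound in (ii) then follows from (i). For $\gamma<1/2$ it is trivial. ∎

### A.4 Proof of the upper bound in Theorem 2

Start from $X_0=Z$ and set $X_{j+1}=Z+\nabla\bar f(X_j)/\gamma$. Here $\bar f$ is the representative from Lemma 1 at $X_j$, with $\eta_j=\frac14(\frac34)^j$. Then

$$\|X_{j+1}-T_f\|_Q\le\big(\|X_j-T_f\|_Q+\eta_j\big)/\gamma.$$

Since $\gamma\ge2$, induction gives $\|X_j-T_f\|_Q\le(3/4)^j/\gamma$. Smoothness then gives $\Phi_f(X_j)-\Phi_f(T_f)\le(9/16)^j/\gamma$.

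Let $J\ge0$ be the first index at which this last bound is at most $\epsilon$. The logarithm of the number of possible maps $X_J$ is at most

$$\sum_{j<J}\frac{64dm}{\eta_j^4}\lesssim\frac{dm}{\gamma^2\epsilon^2}.$$

For each of them, cover the functions $f(X_J)$ at radius $\epsilon$. We obtain a $2\epsilon$-cover of $\{\phi_f\}$ in $L^1(Q)$ of log-size at most $CV/\epsilon^2$, where $V=d(1+m/\gamma^2)$.

Suppose $s$ points are $t$-shattered by $\{\phi_f\}$, and let $Q$ be uniform on them. The Varshamov–Gilbert bound gives $e^{s/8}$ functions at mutual $L^1(Q)$ distance at least $t/4$. Taking $\epsilon=t/20$ shows that $s\lesssim V/t^2$. Now (10), and (8) with $\alpha=n^{-1/2}$, give

$$\mathfrak D_n(\phi_\gamma)\lesssim\sqrt{V/n}\,\log(en).$$

This is the claim when $n\ge dm$. When $n<dm$, (4) and (8) give $\mathfrak D_n(\phi_\gamma)\lesssim r_n(d)\log(en)+1/\gamma$, which suffices. ∎

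### A.5 Proof of the upper bounds in Theorem 3

Take $k=\lceil8\sqrt\kappa\rceil$ in Lemma 2. By strong convexity, its output satisfies

$$\|X-T_f\|_Q^2\le16\kappa R^2/k^2\le R^2/4.$$

Start from $X_0=Z$ and apply the lemma repeatedly, with $R=2^{-j}/\gamma$ for $j=0,\dots,J-1$. This covers $\{T_f\}$ at radius $2^{-J}/\gamma$, with log-size at most

$$Cd\sqrt\kappa\,J\big(J+\log(m\kappa)\big).$$

Project each covering map pointwise onto the ball of radius $1/\gamma$ about $Z$. By (4), this does not increase its distance to any $T_f$. On that ball $\gamma c(\cdot,Z)$ is 1-Lipschitz, so the same covering bound holds for the transport costs. They take values in $[0,1/(2\gamma)]$, so (8) gives

$$\mathfrak D_n(\tau_\gamma)\lesssim\gamma^{-1}\,r_n\big(d\sqrt\kappa\log(m\kappa)\big).$$

The bound for $\ell_\gamma=\phi_\gamma+\tau_\gamma$ follows by adding Theorem 1(i). ∎

### A.6 Proof of Lemma 3

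We first check that $\chi\circ q$ has a 1-Lipschitz gradient for every potential $q$. Its gradient is locally Lipschitz, and almost everywhere its Hessian is

$$\chi'(q)\nabla^2q+\chi''(q)\nabla q\nabla q^\top,$$

where the second term is read as zero when $\nabla q=0$. The first term lies between $0$ and $I$. Nonnegativity and smoothness of $q$ give $\|\nabla q\|^2\le2q$, and we have $-1/(2s)\le\chi''(s)\le0$. So the second term lies between $-I$ and $0$, and the Hessian has norm at most 1.

Take $D=\lfloor d/C'\rfloor\ge1$ copies of the block, where $C'$ is a large universal constant. Put $s=DN$ and $\Theta=\{0,1\}^s$, and give each copy its own $N$ coordinates. Choose sites $z_{i,j}\in\mathbb R^m$, for $i\in[s]$ and $j\in\{0,1\}$, at mutual distance at least 7. Define

$$\ell(\theta;z_{i,j}+x)=\chi\big(q^{\theta_i\oplus j}_{\theta,i}(x)\big)\qquad(x\in B),$$

where the potential uses the coordinates of $\theta$ in the copy containing $i$. Set $\ell=\chi_\infty$ elsewhere. This loss satisfies Assumption 1.

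Given $Q$, cover each copy at radius $\epsilon/2$ under the conditional law on its balls. Since $\chi$ is 1-Lipschitz, the product of these covers yields an $\epsilon/2$-cover of $\mathcal F$. So $H(\mathcal F,\epsilon)$ is at most $D$ times the block's entropy at scale $\epsilon/2$. For large enough $C'$, the class has the required type with parameter $d$.

By (4), an adversary starting at a site moves a distance of at most 2, so it stays in that site's ball. Hence

$$\psi(\theta;z_{i,j})=\psi_0\pm\Delta\,\mathbf 1\{\theta_i\ne j\},$$

with a fixed constant $\psi_0$ and a fixed sign. Complementing $\theta$ if necessary, we take the sign to be positive.

We finish with Assouad's argument. Let $\alpha=r_n(s)/4$. For $\omega\in\{0,1\}^s$, let $P_\omega$ give $z_{i,j}$ mass $(1+\alpha)/(2s)$ if $j=\omega_i$, and $(1-\alpha)/(2s)$ otherwise. The excess risk of $\theta$ is $\alpha\Delta/s$ times its Hamming distance from $\omega$.

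If $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm{KL}(P_\omega^n\|P_{\omega'}^n)\le4n\alpha^2/s\le1/4$. Their total variation distance is therefore at most $1/2$. For uniformly random $\omega$, every estimator errs in each coordinate with probability at least $1/4$. Thus $\mathfrak M_n(\psi)\ge\alpha\Delta/4\gtrsim\Delta\,r_n(dN)$. ∎

### A.7 Proof of Lemma 4

Draw the $u_{\theta,i}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Up to a common additive function and rescaling, the block consists of

$$g_\theta(i,j,x)=(\theta_i\oplus j)\langle u_{\theta,i},x\rangle,\qquad\|x\|\le1.$$

We show that with positive probability, for every $s\ge256$, no $s$ points are $t$-shattered at $t=32/\sqrt s$. Since $|g_\theta|\le1$, this gives $\operatorname{fat}(\{g_\theta\},t)\le1024/t^2$ for all $t$, and (10) completes the proof.

Suppose points $z_l=(i_l,j_l,x_l)$, $l\le s$, are $t$-shattered with levels $y_l$. Round each $x_l$ to a fixed $t/4$-net of the unit ball, of size at most $(10/t)^m$. The shattering inequalities still hold with margin $t/4$. For $\xi\in\{\pm1\}^s$, put

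$$w_{i,j}=\sum_{l:\,(i_l,j_l)=(i,j)}\xi_lx_l.$$

The average over $\xi$ of $\sum_{i,j}\|w_{i,j}\|^2$ is at most $s$. By Markov's inequality and symmetry, at least $2^s/4$ sign vectors satisfy both $\sum_{i,j}\|w_{i,j}\|^2\le4s$ and $\sum_l\xi_ly_l\ge0$. Their witnesses $\theta$ are distinct, and each satisfies

$$\sum_i\langle u_{\theta,i},w_{i,1-\theta_i}\rangle=\sum_l\xi_lg_\theta(z_l)\ge\frac{st}4.\tag{11}$$

Fix the net points, an index $\theta$, and a sign vector with $\sum_{i,j}\|w_{i,j}\|^2\le4s$. By Hoeffding's inequality, (11) has probability at most $\exp(-mst^2/128)=e^{-8m}$. These events are independent for distinct $\theta$.

There are at most $(2m(10/t)^m)^s\le s^{ms}$ choices of net points. There are at most $2^{2^s}$ choices of the $2^s/4$ sign vectors, and at most $2^{m2^s/4}$ choices of their witnesses. The probability that some $s$ points are shattered is therefore at most

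$$s^{ms}\big(16\cdot2^me^{-8m}\big)^{2^s/4}\le\exp\big(-m(2^s-s\log s)\big).$$

The sum of these bounds over $s\ge256$ is less than one. ∎

### A.8 Proofs of the lower bounds

When a rate is a sum of two terms, it suffices to give a class for each term. In every case we apply Lemma 3. Example 1 gives the terms $r_n(d)$ in all three theorems.

*Theorem 1.* Example 2 with orthonormal vectors gives $\gamma^{-1}r_n(d\log m)$ for all $\gamma\ge1/2$. Example 3 gives $(1-\gamma)\,r_n(dm)$ for $1/2\le\gamma<1$. For $\gamma<1/2$, rescale the class for the ratio $1/2$ so that it has smoothness $2\gamma\le1$. It gives the lower bound $r_n(dm)$, which is of constant order when $n\le dm$.

*Theorem 2.* Example 2 with the vectors of Lemma 4 gives $\gamma^{-1}r_n(dm)$.

*Theorem 3.* Put $\bar\kappa=\min\{\kappa,m^{1/5}\}$. If $\sqrt{\bar\kappa}<200$, Example 2 with orthonormal vectors already gives $\gamma^{-1}r_n(d\sqrt{\bar\kappa}\log m)$ up to a constant, for both $\tau_\gamma$ and $\ell_\gamma$. Otherwise, Propositions 1 and 2 provide a block of VC type $C$, with gap at least $3/200$ and $N=k\log_2b\gtrsim\sqrt{\bar\kappa}\log m$ bits. Lemma 3 then gives

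$$\min\{\mathfrak M_n(\tau_\gamma),\,\mathfrak M_n(\ell_\gamma)\}\gtrsim r_n\big(d\sqrt{\bar\kappa}\log m\big).\qquad∎$$
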